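# Sparse Regularization: The Critical Step Size of the Iterative Jumping Thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative jumping thresholding (IJT) algorithm for $l_q$ regularized least squares ($0\le q<1$) is known to converge for step sizes below $\|A\|_2^{-2}$. This is half of the range allowed for convex penalties. We ask how large the step can be for a *given* matrix $A$, if convergence is required for every observation, regularization parameter and initial point. We prove that the classical bound is exact if and only if $A$ has a leading right singular vector with entries in $\{0,\pm1\}$. For random $M\times N$ matrices with $M/N\to0$ and unbounded subgaussian entries, the critical step size is $(2-o(1))\|A\|_2^{-2}$, so non-convexity asymptotically costs nothing. For Gaussian entries and $0<q<1$ we also find the exact second-order term. When $q=1/2$, the critical factor is $2-(27/\sqrt\pi+o(1))(\log(N/M))^{-3/2}$. In contrast, for wide random sign matrices the factor tends to $1$. Finite support convergence and the asymptotically linear rate persist on the enlarged range.

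## I. Introduction

A standard model for recovering a sparse vector from linear measurements is
$$\min_{x\in\mathbf R^N}\Big\{T_\lambda(x)=\tfrac12\|Ax-y\|^2+\lambda\Phi(x)\Big\},\qquad \Phi(x)=\sum_i|x_i|^q, \tag{1}$$
where $0\le q<1$ and $|0|^0=0$. It is commonly solved by alternating a gradient step of size $\mu$ with a thresholding step. Since the thresholding function is discontinuous, Zeng, Lin and Xu [1] call this the iterative jumping thresholding (IJT) algorithm. Hard and half thresholding are the cases $q=0$ and $q=1/2$.

Let $L=\|A\|_2^2$. The convergence theory of IJT assumes $\mu<1/L$ [1]–[5], whereas $\mu<2/L$ suffices for convex penalties [6]. The restriction matters in practice. In the Gaussian experiments of [1], the iteration count keeps falling as $\mu$ grows, until the theoretical range ends. A scalar example shows that $1/L$ cannot be improved for all matrices at once, but it says nothing about the matrices used in compressed sensing. This leaves three questions.

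1. For which matrices is $1/L$ the true limit?
2. What is the true limit for a random sensing matrix?
3. How fast does the algorithm converge beyond $1/L$?

### A. Main Contribution

Write the critical step size (Definition 1) as $c_q(A)/L$.

(a) We show that $c_q(A)=1$ exactly when $A$ has a leading right singular vector with entries in $\{0,\pm1\}$. Otherwise we give an explicit gain (Theorem 1).

(b) We bound $c_q(A)$ from both sides through weighted norms of $A$, with weights drawn from its row space (Theorem 2).

(c) We bound the number of support changes beyond $1/L$, and show that the linear rate persists up to the critical step (Theorem 3 and Corollary 1).

(d) For wide subgaussian matrices and $0<q<1$, we prove that $c_q(A)\to2$ if and only if the entry distribution is unbounded. The "if" part also holds for $q=0$. For random signs with $M\log N=o(N)$, we prove $c_q(A)\to1$ (Theorem 4).

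(e) For Gaussian matrices and $0<q<1$, we determine the asymptotics of $2-c_q(A)$, including the constant (Theorem 5).

### B. Notations and Organization

Throughout, $A\in\mathbf R^{M\times N}$ is nonzero, with columns $a_i$ and row space $V\subset\mathbf R^N$. We set $Q=A^TA$. The Euclidean norm is $\|\cdot\|$, the identity matrix is $\mathbf I$, and $Z$ is a standard normal variable. A vector is *ternary* if its entries lie in $\{0,\pm1\}$. "With high probability" means with probability tending to one.

Section II introduces the algorithm. Section III treats arbitrary matrices and Section IV random ones. Section V discusses related work, and Section VI concludes. The longer proofs are in the Appendix.

## II. Iterative Jumping Thresholding Algorithm

### A. Problem Settings

Put $W=\mathbf I-\mu Q$ and $b=\mu A^Ty$. An *IJT sequence* is any sequence satisfying
$$x^{n+1}\in P(Wx^n+b), \tag{2}$$
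where $P$ acts on each coordinate by
$$P(z)=\arg\min_{x\in\mathbf R}\{\gamma(x)-zx\},\qquad \gamma(x)=\tfrac12x^2+\lambda\mu|x|^q .$$
Ties may be broken arbitrarily.

**Definition 1.** The *critical step size* $\mu^*(A)$ is the infimum of those $\mu>0$ for which some IJT sequence, for some $y$ and $\lambda>0$, fails to converge. We set $c_q(A)=\mu^*(A)L$.

The number $c_q(A)$ does not change when $A$ is rescaled.

### B. The Thresholding Function

Let $\eta=(2\lambda\mu(1-q))^{1/(2-q)}$ be the size of the jump. Dividing $x^n$ and $y$ by $\eta$ gives an IJT sequence with the same $A$ and $\mu$, with $\lambda\mu=1/(2-2q)$, and with objective divided by $\eta^2$. **In all proofs we therefore take $\eta=1$.** Define
$$\kappa=\frac q{2-2q},\qquad \tau=1+\kappa,\qquad \beta=\frac{2-q}{1-q},\qquad p(x)=\kappa\,\mathrm{sign}(x)|x|^{q-1}.$$

**Lemma 1** ([2], [3]; see [1, Section IV]). *We have $x\in P(z)$ if and only if either $x=0$ and $|z|\le\tau$, or $|x|\ge1$ and $z=x+p(x)$.*

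In particular, $P$ is monotone with closed graph, and $|z-x|\le\tau$ on that graph. Also $-q/2\le p'(x)\le0$ for $|x|\ge1$.

### C. Some Basic Properties of IJT Algorithm

For $\mu>1/L$ the objective need not decrease. We use instead the two-step energy from the theory of symmetric neural networks [9], [10]:
$$E(x,x')=\sum_i\big(\gamma(x_i)+\gamma(x_i')\big)-x^TWx'-b^T(x+x')+\mu\|y\|^2 .$$
With $d=x-x'$, expanding gives
$$E(x,x')=\mu\Big\|A\frac{x+x'}2-y\Big\|^2+\frac14d^T(2\mathbf I-\mu Q)d+\lambda\mu\big(\Phi(x)+\Phi(x')\big). \tag{3}$$
Let $\gamma^*$ be the convex conjugate of $\gamma$, and set $D(x,z)=\gamma(x)-zx+\gamma^*(z)$. Then $D\ge0$, with equality exactly when $x\in P(z)$.

**Property 1.** *Let $\mu\le2/L$ and $\Delta_n=E(x^{n-1},x^n)-E(x^n,x^{n+1})$. Then*
$$\Delta_n=\sum_iD\big(x_i^{n-1},[Wx^n+b]_i\big)\ge0,\qquad \sum_{n\ge1}\Delta_n\le2\mu T_\lambda(x^0).$$

The identity holds because $E$ is symmetric and $x^{n+1}$ minimizes $E(x^n,\cdot)$. The bound follows from $E\ge0$ and $E(x^0,x^1)\le E(x^0,x^0)=2\mu T_\lambda(x^0)$.

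A *two-cycle* is a pair $x\ne x'$ with $x\in P(Wx'+b)$ and $x'\in P(Wx+b)$. To any $x\in P(z)$ and $x'\in P(z')$, scalar or vector, we attach
$$r=z-x,\quad r'=z'-x',\qquad d=x-x',\quad u=\frac{r+r'}2,\quad g=d+\frac{r-r'}2. \tag{4}$$
Note that $\|u\|_\infty\le\tau$ and $\|g-d\|_\infty\le\tau$.

**Property 2.** *There is an observation $y$ with $z=Wx'+b$ and $z'=Wx+b$ if and only if*
$$g=\tfrac\mu2Qd\qquad\text{and}\qquad u\in V. \tag{5}$$

Indeed, the difference of the two equations is $g=\frac\mu2Qd$. Their sum is $b=u+\frac\mu2Q(x+x')$, and $b$ ranges over $V$.

## III. Convergence Analysis

### A. Reduction to Two-Cycles

A two-cycle is a non-convergent IJT sequence. The next lemma says that nothing else has to be excluded.

**Lemma 2.** *Let $0<\mu<2/L$, and suppose that no $y$ admits a two-cycle. Then every IJT sequence converges to a fixed point of (2), and its support and signs are eventually constant.*

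The proof is in Appendix A. To exclude two-cycles we use the weights
$$w(u)=\begin{cases}\min\{\frac12,\ \frac q4(|u|/\kappa)^\beta\},&0<q<1,\\[2pt] \min\{\frac12,\ |u|\},&q=0,\end{cases}\qquad h(u)=\frac1{1-w(u)}\in[1,2].$$

**Lemma 3.** *For scalars $x\in P(z)$ and $x'\in P(z')$, the quantities (4) satisfy*

*(a) $2gd\ge d^2+\frac12(d-t)^2$ for some $t\in\{0,\pm1\}$;*

*(b) $gd\ge d^2/h(u)$.*

The proof is in Appendix B. Monotonicity of $P$ alone gives $gd\ge d^2/2$, which leads to the step $1/L$. A convex penalty would give $gd\ge d^2$, which leads to $2/L$. Part (b) says that jumping thresholding nearly satisfies the convex inequality whenever $u$ is small, even across the jump.

### B. When the Classical Bound Is Exact

We first show how a ternary vector produces an oscillation.

**Lemma 4.** *Let $t\in V$ be nonzero and ternary, let $1<c<2$, and suppose that $\|\mu Qt-ct\|_\infty<c-1$. Then for some $y$, the IJT sequence from $x^0=0$ is a two-cycle.*

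*Proof.* Choose $y$ with $b=(s+p(s))t$, where $s>1$. Then $x^1=st$. As $s\downarrow1$, the vector $Wx^1+b$ tends to $(\tau+1)t-\mu Qt$. The sup norm of this limit is less than $(\tau+1-c)+(c-1)=\tau$. Hence $x^2=0$ for $s$ close to $1$. ∎

No ties occur in this construction, so the oscillation survives small perturbations of $y$ and $x^0$. Now define
$$\sigma(A)=\max_{t\ne0\ \text{ternary}}\frac{\|At\|^2}{L\|t\|^2}\le1 .$$

**Theorem 1.** *For $0\le q<1$,*
$$c_q(A)\ge1+\frac{1-\sigma(A)}3 .$$
*Moreover, $c_q(A)=1$ if and only if $Qt=Lt$ for some nonzero ternary $t$.*

*Proof.* Scale $A$ so that $L=1$, and put $B=(\mathbf I-Q)^{1/2}$. For a two-cycle, (5) and Lemma 3(a) give a ternary $t$ with
$$\mu\|Ad\|^2=2g^Td\ge\|d\|^2+\tfrac12\|d-t\|^2 .$$
Hence $Ad\ne0$ and $(\mu-1)\|Ad\|^2\ge\|Bd\|^2+\frac12\|d-t\|^2$.

The function $v\mapsto\sqrt{1-\sigma}\,\|Av\|-\sqrt\sigma\,\|Bv\|$ is 1-Lipschitz by the Cauchy–Schwarz inequality, and it is nonpositive at $t$. Therefore
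$$(1-\sigma)\|Ad\|^2\le(\|Bd\|+\|d-t\|)^2\le3\big(\|Bd\|^2+\tfrac12\|d-t\|^2\big)\le3(\mu-1)\|Ad\|^2 .$$
So no two-cycle exists for $\mu<1+(1-\sigma)/3$, and Lemma 2 gives the bound.

If $c_q(A)=1$, then $\sigma=1$, which means $Qt=t$ for some nonzero ternary $t$. Conversely, given such a $t$, Lemma 4 applies for every $\mu=c\in(1,2)$. ∎

For example, $c_q(A)=1$ for every selection of rows of a Hadamard matrix.

### C. Two-Sided Bounds

For $\rho\ge0$, define
$$L_\rho=\max\Big\{\lambda_{\max}\Big(\sum_ih(u_i)a_ia_i^T\Big):\ \|u\|_\infty\le\tau,\ \mathrm{dist}(u,V)\le\rho\sqrt N\Big\},$$
$$\underline L=\sup\Big\{\lambda_{\max}\Big(\sum_{i:\,|u_i|\le\kappa}h(u_i)a_ia_i^T\Big):\ \|u\|_\infty\le\tau,\ u\in V\Big\}.$$
Then $L\le\underline L\le L_0\le L_\rho\le2L$.

**Theorem 2.** *For $0\le q<1$ and every $A$,*
$$\frac2{L_0}\le\mu^*(A)\le\frac2{\underline L}.$$

For the lower bound, take a two-cycle and put $S=\sum_id_i^2/h(u_i)>0$. Since $u\in V$, we have
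$$\|Ad\|^2\le\|A\,\mathrm{diag}(h(u_i))^{1/2}\|_2^2\,S\le L_0S.$$
Lemma 3(b) and (5) then give
$$S\le g^Td=\tfrac\mu2\|Ad\|^2\le\tfrac\mu2L_0S .$$
Thus there is no two-cycle for $\mu<2/L_0$, and Lemma 2 applies. The upper bound is proved in Appendix C by constructing two-cycles.

### D. Convergence Rate

A slightly stronger condition restores a sufficient decrease property, with $E$ in place of $T_\lambda$.

**Theorem 3.** *Let $\rho,\epsilon>0$ and $\mu L_\rho\le2-\epsilon$. Then every IJT sequence satisfies*
$$\sum_{n\ge1}\|x^{n+1}-x^n\|^2\le C\mu T_\lambda(x^0), \tag{6}$$
*with $C=4(1+2\tau)(2+\tau/\rho)^2\epsilon^{-2}$. In particular, after the first iteration the sign vector changes at most $C\mu T_\lambda(x^0)/\eta^2$ times.*

The proof is in Appendix D. The local linear rate holds all the way to the critical step.

**Corollary 1.** *Let $0<q<1$ and $\mu<\mu^*(A)$. Suppose that the limit $x^*$ of an IJT sequence has support $I$, and that the Hessian of $T_\lambda$ in the variables $x_I$ is positive definite at $x^*$. Then $\|x^n-x^*\|=O(\varrho^n)$ for some $\varrho<1$.*

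*Proof.* The vector $u=b-\mu Qx^*$ lies in $V$. By Lemma 1, $\|u\|_\infty\le\tau$, and $u_i=p(x_i^*)\in[-\kappa,\kappa]$ for $i\in I$. Put
$$\Lambda=\mathrm{diag}\big(1+p'(x_i^*)\big)_{i\in I}=\mathrm{diag}\big(1-2w(u_i)\big)_{i\in I}.$$
Theorem 2 gives $\mu\underline L<2$. Hence $\mu Q_{II}\prec\mathbf I+\Lambda$, that is, $W_{II}\succ-\Lambda$. The Hessian condition is $W_{II}\prec\Lambda$. So $\Lambda^{-1}W_{II}$ has spectral radius less than one.

For large $n$, the iteration on $I$ is a smooth map with fixed point $x_I^*$ and Jacobian $\Lambda^{-1}W_{II}$ there. It is therefore a local contraction in a suitable norm. ∎

By [5], the Hessian condition holds at every nonzero local minimizer of (1).

## IV. Application to Random Matrices

By Theorem 2, a substantial loss against $2/L$ requires a vector $u\in V$ that is bounded by $\tau$ but is not small where the oscillation takes place. In the row space of a wide Gaussian matrix, the largest entry of every nonzero vector far exceeds its typical entry. The row space of a sign matrix contains vectors whose entries all have the same size. This difference determines the critical step.

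**Assumption 1.** The entries of $A$ are independent copies of a fixed subgaussian variable $\xi$ with mean zero and variance one. Moreover, $N\to\infty$ and $1\le M=o(N)$. We write $\ell=\log(N/M)$.

**Theorem 4.** *Under Assumption 1, the following hold.*

*(a) If $\xi$ is unbounded and $0\le q<1$, then $c_q(A)\to2$ in probability. Moreover, for each $\epsilon\in(0,1)$ there is a constant $C$, depending only on $\epsilon$, $q$ and the law of $\xi$, with the following property. With high probability, (6) holds simultaneously for all $\mu\le(2-\epsilon)/L$ and all $y$, $\lambda$ and $x^0$.*

*(b) If $\xi$ is bounded and $0<q<1$, then there is $\epsilon>0$ such that $c_q(A)\le2-\epsilon$ with high probability.*

*(c) If $\xi$ is uniform on $\{\pm1\}$, $M\log N=o(N)$ and $0\le q<1$, then $c_q(A)\to1$ in probability.*

The proof is in Appendix F. For Gaussian matrices, the two bounds in Theorem 2 agree to second order.

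**Theorem 5.** *Under Assumption 1, let $\xi$ be Gaussian and $0<q<1$. Then*
$$\ell^{\beta/2}\big(2-c_q(A)\big)\ \longrightarrow\ K_q=\frac q{\sqrt\pi}\Big(\frac{2-q}q\Big)^{\beta}\,\Gamma\Big(\frac{\beta+3}2\Big)\quad\text{in probability}.$$

The proof is in Appendix G. For the two penalties tested in [1], it gives
$$c_{1/2}(A)=2-\frac{27/\sqrt\pi+o(1)}{(\log(N/M))^{3/2}},\qquad c_{2/3}(A)=2-\frac{20+o(1)}{(\log(N/M))^2}.$$

The approach to $2$ is logarithmic, so these formulas are not step size rules for moderate $N/M$. A gain independent of the dimension nevertheless occurs at every aspect ratio. Let
$$\omega=\sup_{s\ge0}\frac{\mathbb E[|Z|\mathbf 1_{|Z|>s}]}{\sqrt{\mathbb P(|Z|>s)}}\approx0.90 .$$
The ratio is continuous in $s$. By the Cauchy–Schwarz inequality it is less than one and tends to zero as $s\to\infty$. Hence $\omega<1$.

**Proposition 1.** *Let $0\le q<1$, let $A$ have independent standard Gaussian entries, and let $M/N\to\delta\in(0,\infty)$. Then with high probability*
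$$c_q(A)\ge1+\frac13\Big[1-\Big(\frac{\omega+\sqrt\delta}{1+\sqrt\delta}\Big)^2\Big]-o(1).$$

*Proof.* Let $\zeta\sim\mathcal N(0,\mathbf I_N)$. Let $\zeta^*$ and $Z^*$ be the decreasing quantile functions of the sample $(|\zeta_i|)$ and of $|Z|$. Maximizing over nonzero ternary $t$,
$$N^{-1/2}\max_t\frac{\zeta^Tt}{\|t\|}\le\sup_{0<\alpha\le1}\alpha^{-1/2}\int_0^\alpha\zeta^*\le\omega+\|\zeta^*-Z^*\|_{L^2(0,1)} .$$
The last term is the quadratic Wasserstein distance between an empirical law and its limit, and its mean tends to zero. The Chevet–Gordon inequality [16] now gives
$$\mathbb E\max_t\frac{\|At\|}{\|t\|}\le\sqrt M+\mathbb E\max_t\frac{\zeta^Tt}{\|t\|}\le\sqrt M+(\omega+o(1))\sqrt N .$$
The maximum on the left is 1-Lipschitz in $A$, so its variance is at most one. Finally, $\sqrt{L/N}\to1+\sqrt\delta$ in probability, and Theorem 1 applies. ∎

## V. Related Work

Convergence for $\mu<1/L$ is proved in [2] for $q=0$ and in [1], [4] for $0<q<1$; see also [3]. Hu, Li, Meng and Yang [5] obtain a linear rate at every local minimizer. These analyses, like the recent one in [13], rest on decrease of the objective. Since $L_0\le2L$, Theorem 2 contains the classical step size range.

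Larger steps are known in other settings. Bayram [7] allows $\mu<2/(L+\nu)$ for $\nu$-weakly convex penalties with $\nu\le\lambda_{\min}(Q)$, but the penalties in (1) are not weakly convex. Li and Pong [11] enlarge the step when the smooth term has a concave part; for least squares their range is $\mu<1/L$. The Gauss–Seidel method of [12] obtains larger steps by changing the algorithm. We know of no earlier guarantee beyond $1/L$ for the unmodified iteration (2) that covers all observations and initial points.

The role of period two in symmetric threshold dynamics is due to Goles and Olivos [8], and the energy $E$ is adapted from [9], [10]. Lemma 2 carries that idea over to our setting. Positivity of the weight matrix on ternary vectors is a classical sufficient condition for the absence of cycles in binary networks (cf. [9]). Theorem 1 is a quantitative counterpart for continuous, unbounded states. The criterion of Marcus and Westervelt [10] uses the maximal slope of the nonlinearity. That slope is infinite here, so their criterion again gives $\mu<1/L$. The new ingredient is the combination of Lemma 3(b) with the constraint $u\in V$.

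Appendix C uses Krasnosel'skii's variational approach to bifurcation [14]. The quantity $R$ in Appendix G is the inradius of a symmetric Gaussian polytope. Its order of magnitude, and the use of Šidák's inequality to bound it, go back to Gluskin [15].

## VI. Conclusion

The bound $\mu<\|A\|_2^{-2}$ is exact only for matrices with a ternary leading singular vector. For wide Gaussian matrices, IJT converges on asymptotically the whole convex range, while for wide sign matrices almost no enlargement is possible. We have not determined the limit of $c_q(A)$ at a fixed aspect ratio, nor the second-order term for $q=0$. The upper bound in Theorem 2 is a worst-case statement, and the cycles constructed for it are not claimed to be attracting.

## Appendix

### A. Proof of Lemma 2

*Step 1: the increments tend to zero.* Put $d^n=x^{n-1}-x^n$ and $v^n=b-\mu Qx^n\in V$, so that $x^{n+1}\in P(x^n+v^n)$. By (3) and Property 1, $d^n$ and $v^n$ are bounded. If $q>0$, so is $x^n$.

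Suppose that $d^n\not\to0$. Along a subsequence,
$$d^n\to d\ne0,\qquad v^{n-1}\to v,\qquad v^n\to v'=v+\mu Qd,\qquad x_i^{n-1}\to x_i\in[-\infty,\infty].$$

If $x_i$ is finite, put $x_i'=x_i-d_i$. The closed graph of $P$ and the limit $D(x_i^{n-1},x_i^n+v_i^n)\to0$ give
$$x_i'\in P(x_i+v_i),\qquad x_i\in P(x_i'+v_i'). \tag{7}$$

If $x_i$ is infinite, then $q=0$. Far along the subsequence, $x_i^n=x_i^{n-1}+v_i^{n-1}$ and $D(x_i^{n-1},x_i^n+v_i^n)=\frac12(d_i^n-v_i^n)^2$. Hence $v_i=-d_i$ and $v_i'=d_i$. Redefine $x_i=|d_i|+1$ and put $x_i'=x_i-d_i$. Then (7) holds again.

Choose an observation with $\tilde b=v+\mu Qx\in V$. Then $v'=\tilde b-\mu Qx'$, so (7) describes a two-cycle for that observation. This is a contradiction.

*Step 2: convergence.* After the first iteration, any change of support or sign has length at least $1$. So, as in [1], the support $I$ and the signs are eventually constant.

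If $q=0$, the iteration is then the Landweber iteration for $A_I$ with $\mu\|A_I\|_2^2<2$, which converges.

If $q>0$, let $\chi^n$ be the pair $x_I^{n-1},x_I^n$, ordered with the even-indexed iterate first. Regard $E$ as a function on $\mathbf R^I\times\mathbf R^I$. Since $\gamma''(x)\ge\frac12$ for $|x|\ge1$, for large $n$ we have
$$E(\chi^n)-E(\chi^{n+1})=\Delta_n\ge\tfrac14\|\chi^{n+1}-\chi^n\|^2,$$
$$\|\nabla E(\chi^{n+1})\|=\|W_{II}(x_I^{n-1}-x_I^{n+1})\|\le\|\chi^{n+1}-\chi^n\| .$$
By [4, Theorem 2.9], a bounded sequence satisfying these two inequalities for a continuous function converges, provided the function has the Kurdyka–Łojasiewicz property at a cluster point. Here $E$ is analytic near every cluster point, so that property holds. Thus $\chi^n$ converges. Since $d^n\to0$, so does $x^n$.

In both cases the limit is a fixed point, because $P$ has closed graph. ∎

### B. Proof of Lemma 3

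Part (a) implies $gd\ge d^2/2$, so in (b) we may assume $w(u)<\frac12$. For $q>0$ put $k=1/(1-q)$, so that $\beta=k+1$ and $\kappa=qk/2$. The inverse of $p$ is
$$X(r)=\mathrm{sign}(r)(|r|/\kappa)^{-k},\qquad X'(r)=-\frac1{2w(r)}\qquad(0<|r|\le\kappa). \tag{8}$$
The case $d=0$ is trivial. Three cases remain.

*Case 1: $xx'<0$.* Then $(r-r')d\ge0$, so $gd\ge d^2$. Both claims follow, with $t=0$.

*Case 2: $xx'>0$.* Here $|r-r'|\le|d|/2$, so $2gd\ge\frac32d^2$. This is (a) with $t=0$. If $q=0$, then $g=d$ and (b) holds. If $q>0$, then $1/w$ is convex between $r$ and $r'$, and $u$ is their midpoint. By (8) and Jensen's inequality,
$$|d|\ge\frac{|r-r'|}{2w(u)}.$$
So $|g-d|\le w(u)|d|$, which gives (b).

*Case 3: exactly one of $x,x'$ is zero.* By symmetry we may take $x=d\ge1$ and $x'=0$. Then $z-z'\ge d+p(d)-\tau\ge(d-1)/2$. Hence
$$2gd-d^2=d(z-z')\ge\tfrac12(d-1)^2,$$
which is (a) with $t=1$.

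Since $g=d+p(d)-u$, part (b) amounts to $u-p(d)\le w(u)d$. This is clear if $q=0$ or $u\le p(d)$. Otherwise let $s=p(d)/u\in(0,1)$. Then $1/d=(su/\kappa)^k$, and
$$\frac{u-p(d)}d=\kappa(1-s)s^k\Big(\frac u\kappa\Big)^\beta\le\frac q2\Big(\frac k{k+1}\Big)^{k+1}\Big(\frac u\kappa\Big)^\beta\le\frac q{2e}\Big(\frac u\kappa\Big)^\beta\le w(u).\qquad∎$$

### C. Proof of the Upper Bound in Theorem 2

If $q=0$, then $\underline L=L$. Take $d\neq0$ with $Qd=Ld$, and set $x_i=z_i=|d_i|+1$ and $x'=z'=x-d$. Then $u=0$ and $g=d$, so (5) holds with $\mu=2/L$.

Now let $q>0$. Fix $u\in V$ with $\|u\|_\infty\le\tau$, and put
$$J=\{i:|u_i|\le\kappa,\ a_i\ne0\},\qquad H=\sum_{i\in J}h(u_i)a_ia_i^T .$$
We must show that $\mu^*(A)\le2/\lambda_{\max}(H)$ whenever $J\ne\emptyset$.

Choose $\tilde u\in V$ with $\tilde u_i\ne0$ for all $i\in J$. Keeping $J$ fixed, replace $u$ by $(1-s)u+s^2\tilde u$ with $s>0$ small. This changes $H$ arbitrarily little. So we may assume that $\|u\|_\infty<\tau$ and that $0<|u_i|<\kappa$ on $J$.

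We now realize every small $g$ in (4) with this fixed $u$.

- For $i\in J$, take $r_i=u_i+t$, $r_i'=u_i-t$, $x_i=X(r_i)$ and $x_i'=X(r_i')$. By (8), the derivatives of $d_i$ and $g_i=d_i+t$ at $t=0$ are $-1/w(u_i)$ and $1-1/w(u_i)\ne0$. Hence $d_i=f_i(g_i)$ near $g_i=0$, where $f_i$ is smooth, $f_i(0)=0$ and $f_i'(0)=h(u_i)$.
- For $i\notin J$, take $x_i=x_i'=0$, $z_i=u_i+g_i$ and $z_i'=u_i-g_i$. This is allowed for small $g_i$, since $|u_i|<\tau$. Put $f_i=0$.

For small $\theta\in\mathbf R^M$, define
$$\Psi(\theta)=\sum_i\int_0^{a_i^T\theta}f_i(s)\,ds=\tfrac12\theta^TH\theta+O(\|\theta\|^3).$$
Let $\theta$ maximize $\Psi$ on the sphere $\|\theta\|=\varepsilon$. Then $\theta^TH\theta=\varepsilon^2\lambda_{\max}(H)+O(\varepsilon^3)$. The Lagrange condition reads
$$Af(A^T\theta)=\nu\theta,\qquad \nu=\varepsilon^{-2}\theta^T\nabla\Psi(\theta)=\lambda_{\max}(H)+O(\varepsilon).$$
Set $g=A^T\theta$, $d=f(g)$ and $\mu=2/\nu$. Then $Ad=\nu\theta\ne0$ and $\frac\mu2Qd=g$. By Property 2, some observation admits a two-cycle at this step size. Letting $\varepsilon\to0$ completes the proof. ∎

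### D. Proof of Theorem 3

We start with a scalar fact. If $x$ is in the range of $P$ and $\zeta\in\mathbf R$, then there is $z$ such that
$$x\in P(z),\qquad (z-\zeta)^2\le(2+4\tau)D(x,\zeta). \tag{9}$$
To see this, let $z$ be the point of $P^{-1}(x)$ nearest to $\zeta$. Then $D(x,\zeta)=\int_z^\zeta(P(t)-x)\,dt$. For almost every $t$ between $z$ and $\zeta$, one of the following holds.

- $P(t)$ and $x$ are nonzero with the same sign, and $|t-z|\le|P(t)-x|$.
- $|P(t)-x|\ge1$, and $|t-z|\le|P(t)-x|+2\tau$.

In both cases $|P(t)-x|\ge|t-z|/(1+2\tau)$. Since $P$ is monotone, integration gives (9).

Fix $n\ge2$, and put $x=x^{n-1}$, $x'=x^n$ and $z'=Wx+b$. By (9) and Property 1, we have $x\in P(z)$ for some $z=Wx'+b+v$ with $\|v\|^2\le(2+4\tau)\Delta_n$. The quantities (4) now satisfy
$$g=\tfrac\mu2Qd+\tfrac12v,\qquad \mathrm{dist}(u,V)\le\tfrac12\|v\| .$$

If $\|v\|\le2\rho\sqrt N$, put $S=\sum_id_i^2/h(u_i)\ge\frac12\|d\|^2$. Then $\|Ad\|^2\le L_\rho S$, and Lemma 3(b) gives
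$$S\le g^Td\le(1-\tfrac\epsilon2)S+\tfrac12\|v\|\|d\|.$$
Hence $\|d\|\le2\|v\|/\epsilon$.

If $\|v\|>2\rho\sqrt N$, then
$$\tfrac\epsilon2\|d\|\le\|(\mathbf I-\tfrac\mu2Q)d\|=\|d-g+\tfrac12v\|\le\tau\sqrt N+\tfrac12\|v\|\le\tfrac12(1+\tau/\rho)\|v\| .$$

In both cases $\|x^n-x^{n-1}\|^2\le(2+4\tau)(2+\tau/\rho)^2\epsilon^{-2}\Delta_n$. Summing and using Property 1 gives (6), which is invariant under the scaling by $\eta$. In the original scale, each change of the sign vector contributes at least $\eta^2$ to the sum. ∎

### E. A Uniform Law of Large Numbers

Let $a$ denote a random vector distributed as a column of $A$.

**Lemma 5.** *Under Assumption 1, the following hold simultaneously with high probability.*

*(a) $|L/N-1|\le e^{-\ell/4}$.*

*(b) For every Boolean combination $\mathcal B$ of four half-spaces of $\mathbf R^M$,*
$$\big|N^{-1}\#\{i:a_i\in\mathcal B\}-\mathbb P(a\in\mathcal B)\big|\le e^{-\ell/4}.$$

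*(c) For every even $f:\mathbf R\to[0,2]$ that is nondecreasing on $[0,\infty)$, every unit vector $\theta$ and every $\vartheta\in\mathbf R^M$,*
$$\Big|\frac1N\sum_i(a_i^T\theta)^2f(a_i^T\vartheta)-\mathbb E\big[(a^T\theta)^2f(a^T\vartheta)\big]\Big|\le e^{-\ell/5}.$$

*Proof.* (a) By [16, Theorem 4.6.1], $|\sqrt L-\sqrt N|\le C(\sqrt M+t)$ with probability at least $1-2e^{-t^2}$. Take $t=\sqrt M\,e^{\ell/8}$.

(b) The class has VC dimension $O(M)$. By [16, Theorem 8.3.23], the expected maximal deviation is $O(\sqrt{M/N})=O(e^{-\ell/2})$. Apply Markov's inequality.

(c) Put $K=\ell^2$. We have
$$\min\{(a^T\theta)^2,K\}\,f(a^T\vartheta)=\int_0^K\!\!\int_0^2\mathbf 1\{(a^T\theta)^2>s,\ f(a^T\vartheta)>t\}\,dt\,ds .$$
By (b), the deviation for this truncated function is at most $2Ke^{-\ell/4}$. Since $a^T\theta$ is uniformly subgaussian, $\mathbb E((a^T\theta)^2-K)_+\le Ce^{-cK}$. By (a) and (b),
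$$\frac1N\sum_i\big((a_i^T\theta)^2-K\big)_+\le\frac LN-\frac1N\sum_i\min\{(a_i^T\theta)^2,K\}\le(1+K)e^{-\ell/4}+Ce^{-cK}.$$
The total error is $O(\ell^2e^{-\ell/4})$, which is below $e^{-\ell/5}$ for large $\ell$. ∎

### F. Proof of Theorem 4

We work on the event of Lemma 5.

**(a)** We first show that, for every $t>0$,
$$m(t):=\inf_M\inf_{\|\theta\|=1}\mathbb P(|a^T\theta|>t)>0 .$$
By the Berry–Esseen theorem, there is $\delta_t>0$ such that the probability is at least $\frac12\mathbb P(|Z|>t)$ whenever $\|\theta\|_\infty\le\delta_t$. If instead some $|\theta_j|>\delta_t$, apply Chebyshev's inequality to the sum over the other coordinates. This gives the lower bound $\frac34\mathbb P(|\xi|>(t+2)/\delta_t)$, which is positive because $\xi$ is unbounded.

Fix $s\in(0,1)$ and put $m_s=m((\tau+1)/s^2)$. Choose $\rho>0$ with $\rho^2/s^2\le\min\{s^2,m_s/2\}$. Consider any
$$u=A^T\vartheta+v,\qquad \|u\|_\infty\le\tau,\qquad \|v\|\le\rho\sqrt N .$$
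At most $N\rho^2/s^2$ indices have $|v_i|>s$.

Suppose that $\|\vartheta\|>s^2$. By Lemma 5(b), at least $(m_s-o(1))N$ indices have $|a_i^T\vartheta|>\tau+1$. Each of them has $|v_i|>1$, which is impossible for large $N$. Hence $\|\vartheta\|\le s^2$.

Since $L\le2N$, at most $2s^2N$ indices then have $|a_i^T\vartheta|>s$. So $|u_i|\le2s$ outside a set $J$ with $|J|\le3s^2N$. For every unit $\theta$, Lemma 5(c) gives
$$\frac1N\sum_{i\in J}(a_i^T\theta)^2\le3s+\frac1N\sum_i(a_i^T\theta)^2\mathbf 1\{(a_i^T\theta)^2>1/s\}\le3s+s\,\mathbb E(a^T\theta)^4+o(1).$$
Therefore $L_\rho/L\le h(2s)+C's+o(1)$, where $C'$ depends only on the law of $\xi$.

Since $h(2s)\to1$ as $s\to0$, we can fix $s$, and hence $\rho$, so that $L_\rho\le(1+\epsilon/4)L$ with high probability. Then $\mu\le(2-\epsilon)/L$ implies $\mu L_\rho\le2-\epsilon/2$. Theorems 2 and 3 give both assertions.

**(b)** Let $|\xi|\le B$, and let $u$ be $\kappa/B$ times the first row of $A$. Then $u\in V$ and $\|u\|_\infty\le\kappa$. By the law of large numbers,
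$$\frac{\underline L}N\ge\frac1N\sum_iA_{1i}^2\,h(\kappa A_{1i}/B)\ \longrightarrow\ \mathbb E\big[\xi^2h(\kappa\xi/B)\big]>1 .$$
Since $L/N\to1$, the upper bound in Theorem 2 gives the claim.

**(c)** Let $t\in V$ be the first row of $A$. Then
$$[Qt]_i=(N+M-1)t_i+\sum_{j\ge2}\sum_{k\ne i}A_{ji}A_{jk}t_k .$$
Given the first row and the $i$-th column, the double sum consists of fewer than $MN$ independent signs. By Hoeffding's inequality, with probability at least $1-2/N$ all these sums are at most $2\sqrt{MN\log N}=o(N)$ in absolute value.

Hence $\|Qt/L-t\|_\infty\to0$ in probability. For each fixed $c\in(1,2)$, Lemma 4 therefore applies at $\mu=c/L$ with high probability. Since $c_q(A)\ge1$, the claim follows. ∎

### G. Proof of Theorem 5

Let $R=\min_{\|\theta\|=1}\|A^T\theta\|_\infty$.

*Step 1: $R/\sqrt{2\ell}\to1$ in probability.* Fix $\epsilon\in(0,1)$.

For the lower bound we use the $\varepsilon$-net theorem [17]. For a class of VC dimension $k$, an independent sample of size
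$$N\ge Cp_0^{-1}\big(k\log(2/p_0)+\log(2/\delta)\big)$$
meets every set of probability greater than $p_0$, with probability at least $1-\delta$. Apply it to half-spaces, with $k=M+1$, $p_0=e^{-(1-\epsilon)\ell}$ and $\delta=1/\ell$. The size condition holds for large $\ell$, since $Np_0=Me^{\epsilon\ell}$. For large $\ell$, every half-space $\{a:a^T\theta>(1-\epsilon)\sqrt{2\ell}\}$ with $\|\theta\|=1$ has probability greater than $p_0$. Hence $R\ge(1-\epsilon)\sqrt{2\ell}$ with high probability.

For the upper bound, suppose first that $M\le\log^2N$. Then $\ell\sim\log N$, and $R\le\max_i|A_{1i}|\le(1+\epsilon)\sqrt{2\ell}$ with high probability.

Suppose next that $M>\log^2N$. Then $\max_i\|a_i\|\le(1+\epsilon)\sqrt M$, except with probability at most $Ne^{-\epsilon^2M/2}\to0$. Fix such an $A$, let $\zeta\sim\mathcal N(0,\mathbf I_M/M)$, and put $t=(1+\epsilon)^2\sqrt{2\ell}$. Šidák's inequality [18] gives
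$$\mathbb P(\|A^T\zeta\|_\infty\le t)\ge\prod_i\mathbb P(|a_i^T\zeta|\le t)\ge\big(1-e^{-(1+\epsilon)\ell}\big)^N\ge\exp(-2Me^{-\epsilon\ell}).$$
For large $\ell$ this exceeds the Chernoff bound $\mathbb P(\|\zeta\|\le1-\epsilon)\le e^{-\epsilon^2M}$. So some $\zeta$ has both $\|A^T\zeta\|_\infty\le t$ and $\|\zeta\|>1-\epsilon$. Hence $R\le t/(1-\epsilon)$.

*Step 2: the weighted norms.* Put $\alpha=\frac q4\kappa^{-\beta}$ and $\underline h(u)=h(u)\mathbf 1_{|u|\le\kappa}$. For $f=h$ and for $f=\underline h$,
$$f(u)=1+\alpha|u|^\beta+O(|u|^{2\beta})\quad\text{uniformly on }\mathbf R .$$
Lemma 5(c) applies to $h$ and to $h-\underline h$. So for both choices of $f$, uniformly over unit $\theta$ and all $\vartheta$,
$$\frac1N\sum_i(a_i^T\theta)^2f(a_i^T\vartheta)=1+\alpha\,\mathbb E\big[(a^T\theta)^2|a^T\vartheta|^\beta\big]+O\big(\|\vartheta\|^{2\beta}+e^{-\ell/5}\big).$$
By Hölder's inequality, the expectation is at most $\|\vartheta\|^\beta\,\mathbb E|Z|^{\beta+2}$, with equality when $\theta$ is parallel to $\vartheta$. The largest value of $\|\vartheta\|$ subject to $\|A^T\vartheta\|_\infty\le\tau$ is $\tau/R$. Maximizing and using Step 1, we find that both $L_0/N$ and $\underline L/N$ equal
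$$1+(1+o(1))\,\alpha\tau^\beta(2\ell)^{-\beta/2}\,\mathbb E|Z|^{\beta+2},$$
where $o(1)$ tends to zero in probability.

*Step 3: conclusion.* By Theorem 2, $2L/L_0\le c_q(A)\le2L/\underline L$. With Lemma 5(a), this gives
$$\ell^{\beta/2}\big(2-c_q(A)\big)\to\frac q2\Big(\frac\tau\kappa\Big)^\beta2^{-\beta/2}\,\mathbb E|Z|^{\beta+2}.$$
Since $\tau/\kappa=(2-q)/q$ and $\mathbb E|Z|^{\beta+2}=2^{\beta/2+1}\Gamma(\frac{\beta+3}2)/\sqrt\pi$, the limit is $K_q$. ∎
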